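# Time-Critical Influence Maximization beyond 1 − 1/e in the Time-Delayed Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization asks for $k$ seed users in a social network whose activation reaches as many users as possible in expectation. In the time-critical version, only users reached by a deadline $\tau$ count. Chen, Lu and Zhang showed that the greedy algorithm has ratio $1-1/e$ for this problem under the Linear Threshold model with meeting events (LT-M). Linear programming raises the ratio by $\Theta(1/\tau)$, which matches the integrality gap. In this paper we give a randomized polynomial-time algorithm with ratio $1-1/e+\Omega(1/\log^{12}(\tau+1))$, for all directed networks, meeting probabilities and budgets. For the classical Linear Threshold model on $n$ nodes, the ratio is $1-1/e+\Omega(1/\log^{12} n)$. The algorithm uses a complex semidefinite program to find marks that a reverse random walk meets at nearly regular intervals, and it concentrates a fractional seed set on these marks before rounding.

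## 1 Introduction

A viral marketing campaign gives a product to a few users and relies on them to pass it on. Kempe, Kleinberg and Tardos [15] formalized the choice of these users as *influence maximization*. They proved that the greedy algorithm is a $(1-1/e)$-approximation under the Independent Cascade (IC) and Linear Threshold (LT) models.

Campaigns have deadlines, and influence takes time to travel. Chen, Lu and Zhang [5] captured both effects by adding a deadline $\tau$ and random meeting events, which gives the IC-M and LT-M models. Their main theorem states that the spread by the deadline remains monotone and submodular, so the ratio $1-1/e$ survives.

For IC-M this ratio cannot be raised by any positive function of $\tau$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because the case $\tau=1$ already contains maximum coverage [7, 15]. The LT-M model leaves more room. In each possible world at most $\tau+1$ nodes can influence a given user in time, so pipage rounding [1] gives
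$$1-\Big(1-\frac1{\tau+1}\Big)^{\tau+1}=1-\frac1e+\Theta\Big(\frac1\tau\Big).$$
To our knowledge, this is the best guarantee that earlier work yields for large deadlines and unrestricted budgets. It is also the integrality gap of the linear program. To see this, take the complete graph with weights $1/(n-1)$, meeting probabilities $1$ and $k=n/(\tau+1)$, and let $n\to\infty$. The uniform fractional solution has value $(1-o(1))n$, while every seed set reaches at most the displayed fraction of the users, up to $o(1)$.

We improve the term $\Theta(1/\tau)$ to $\Omega(1/\log^{12}(\tau+1))$. Thus the ratio $1-1/e+\gamma$ is attainable for deadlines up to $\exp(\Omega(\gamma^{-1/12}))$, instead of $O(1/\gamma)$. The improvement uses the fact that the nodes able to influence a user form an initial segment of a Markov chain.

The proof runs as follows. If standard rounding gains nothing, then an optimal seed set meets almost every relevant segment exactly once (Section 2). This property can be expressed by a semidefinite program (Section 3). From a solution we obtain clocks that measure how much fractional seed mass the chain has passed. Combining $O(\log \tau)$ clocks of different speeds gives sparse, evenly spaced marks (Section 4). Moving the mass onto the marks hardly changes the total mass of a segment, but it makes the individual coordinates large, and large coordinates round better (Section 5).

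### 1.1 Related Work

Mossel and Roch [21] extended submodularity to the general threshold model, and Chen [4] recently treated higher-order differences. These results do not change the ratio. Borgs et al. [2] used reverse sampling to reduce influence maximization to maximum coverage, and Lakhotia and Kempe [18] applied linear programming to a related multi-advertiser problem. The benchmark closest to our result is the bounded-frequency guarantee of Ageev and Sviridenko [1] quoted above.

Khanna and Lucier [16] showed that greedy beats $1-1/e$ by a constant for IC on undirected graphs. For LT, Schoenebeck, Tao and Yu [23] proved that the greedy ratio $1-(1-1/k)^k$ improves by $\Omega(1/k^3)$ on unweighted undirected graphs and is tight on directed graphs. Schoenebeck and Tao [22] proved APX-hardness for LT, and Liu and Tao [19] proved it for acyclic graphs. For coverage problems, semidefinite programming is known to help when each element lies in two sets [8, 20] and when half of the sets may be chosen [9].

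Several of our tools are borrowed. The concave function $H$ below underlies the Poisson rounding of Dughmi, Roughgarden and Yan [6]. Goemans and Williamson [10] rounded complex semidefinite programs by taking arguments of Gaussian projections. Correlated sampling appears in Kleinberg and Tardos [17] and Holenstein [14]. Letting the relaxation depend on the current fractional point follows the round-or-cut method of Carr et al. [3]. Our perturbation uses the martingale and coboundary decomposition of Gordin [11], and our marks are analogous to the base of a Rokhlin tower [13].

## 2 Time-Critical Influence Maximization under the LT-M Model

### 2.1 Model and Problem Definition

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes. Each edge has a weight $b(u,v)\ge0$ and a meeting probability $m(u,v)$. Non-edges have weight zero, and $\sum_u b(u,v)\le1$ for every $v$. Each node draws an independent threshold uniformly from $[0,1]$.

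The seeds are active at step $0$. In each step after its activation, a node $u$ meets each out-neighbor $v$ independently with probability $m(u,v)$. From their first such meeting on, $u$ is *effective* for $v$. A node becomes active when the total weight of its effective in-neighbors reaches its threshold.

Let $\sigma_\tau(S)$ be the expected number of nodes active by step $\tau\ge1$ under seed set $S$. Given a budget $1\le k\le n$, let $S^*$ maximize $\sigma_\tau$ over sets of size at most $k$. Put $\mathrm{OPT}=\sigma_\tau(S^*)$ and $T=\min(\tau+1,n)$.

**Theorem 1.** *There are an absolute constant $c>0$ and a randomized algorithm, with running time polynomial in the input size and $\tau$, that has the following guarantee. On every LT-M instance it returns a set $S$ with $|S|\le k$ such that, with probability at least $2/3$,*
$$\sigma_\tau(S)\ \ge\ \Big(1-\frac1e+\frac{c}{\log^{12}T}\Big)\,\mathrm{OPT}.$$

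The classical LT model is the case $m\equiv1$, $\tau=n$.

To prove the theorem, we first restate the live-edge description of [5, 15] in terms of a random walk. Let $X_0,X_1,\dots$ be the Markov chain on $V$ with uniform start and transition probabilities $Q(v,u)=b(u,v)$ for $u\ne v$. The remaining probability goes to $Q(v,v)$. A step from $v$ to $u\neq v$ has an independent geometric delay in $\{1,2,\dots,\infty\}$ with parameter $m(u,v)$.

Let $L$ be the first $t$ at which $X_t$ repeats an earlier node or the total delay exceeds $\tau$. The *reverse path* is $P=\{X_0,\dots,X_{L-1}\}$. Note that $L$ is a stopping time and $L\le T$. We let the chain keep running after time $L$.

**Lemma 1.** *For every $S\subseteq V$, we have $\sigma_\tau(S)=n\Pr[P\cap S\ne\emptyset]$.*

*Proof.* The waiting times until first meetings are independent geometric variables, so we may fix them in advance. Compare the threshold process with the process in which each $v$ selects at most one in-neighbor, taking $u$ with probability $b(u,v)$, and becomes active when that neighbor becomes effective.

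Suppose the set of effective in-neighbors of an inactive node $v$ grows from $B$ to $B'$. In both processes, given the history, $v$ becomes active independently of the other nodes with probability
$$\frac{\sum_{u\in B'\setminus B}b(u,v)}{1-\sum_{u\in B}b(u,v)}.$$
Hence the activation times have the same law. In the second process, $v$ is active by step $\tau$ exactly when following selections from $v$ reaches a seed with total delay at most $\tau$. Until a node repeats, each step exposes a fresh selection and a fresh delay. ∎

### 2.2 Properties of Tight Instances

Let $\delta>0$ be a sufficiently small absolute constant with $1/\delta$ an integer. All constants hidden by $O(\cdot)$ are absolute and independent of $\delta$. Set
$$\alpha=1-\frac1e,\qquad R=\frac{\lceil\log_2T\rceil}{\delta},\qquad h=R^{-4},\qquad \beta=h^3,\qquad \varepsilon=\delta\beta .$$
"With high probability" means that the failure probability can be made exponentially small in polynomial time.

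By trying all powers of $1+\varepsilon$ in $[1,n]$, we may assume that we know $W\ge1$ with $W\le\mathrm{OPT}\le(1+\varepsilon)W$. All integrals are with respect to the measure $\mu=(n/W)\Pr$, so that $\mu(P\cap S\ne\emptyset)=\sigma_\tau(S)/W$.

For $y\in\mathbb R^V$ and $B\subseteq V$, write $y(B)=\sum_{v\in B}y_v$. For $y\ge0$, define
$$M(y)=\int\min(1,y(P)),\qquad H(y)=\int\big(1-e^{-y(P)}\big),\qquad F(y)=\int\Big(1-e^{-y(P)-\frac12\sum_{v\in P}y_v^2}\Big).$$
The functions $M$ and $H$ are concave, and $F\ge H$.

**Lemma 2.** *Given $y\ge0$ with $y(V)\le(1+\varepsilon)k$ and $F(y)\ge\alpha+4\varepsilon$, we can find in polynomial time, with high probability, a set $S$ with $|S|\le k$ and $\sigma_\tau(S)\ge(\alpha+\varepsilon)\mathrm{OPT}$.*

*Proof.* Pipage rounding [1] takes a finite weighted family of sets $P$ and a vector $y'\in[0,1]^V$ with $y'(V)\le k$. It returns at most $k$ nodes such that the total weight of the sets they meet is at least the weighted sum of $1-\prod_{v\in P}(1-y'_v)$.

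Take $y'_v=\min(y_v,1)/(1+\varepsilon)$. We have $1-\min(t,1)\le e^{-t-t^2/2}$ for $t\ge0$. Also, $t\mapsto1-\prod_{v\in P}(1-t\min(y_v,1))$ is concave on $[0,1]$. Therefore
$$\int\Big(1-\prod_{v\in P}(1-y'_v)\Big)\ge(1-\varepsilon)F(y).$$
By Hoeffding's inequality and a union bound, polynomially many sampled paths estimate $\mu(P\cap S\neq\emptyset)$ within $\varepsilon/2$ for all $S$. They then also estimate the integral above, which is an average of these quantities. Pipage rounding on the sample gives $\sigma_\tau(S)/W\ge(1-\varepsilon)F(y)-\varepsilon\ge\alpha+2\varepsilon\ge(1+\varepsilon)(\alpha+\varepsilon)$. ∎

Call the instance *tight* if
$$H(y)\le\alpha+6\varepsilon\quad\text{for all } y\ge0\text{ with } y(V)\le(1+\varepsilon)k. \tag{1}$$
If (1) fails, we maximize $H$ to within $2\varepsilon$ and apply Lemma 2. **In all remaining lemmas we assume that the instance is tight.**

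Call $x\ge0$ *admissible* if $x(V)\le(1+\varepsilon)k$ and $M(x)\ge1-\varepsilon$. For such an $x$, define the events
$$\mathcal R=\{\tfrac12\le x(P)\le\tfrac32\},\qquad \mathcal E=\{x(P)>h\}.$$
We write $\Pr_*$ and $\mathbb E_*$ for probability and expectation conditioned on $\mathcal E$.

**Lemma 3.** *Every admissible $x$ satisfies the following.*

*(a) $\int_{\mathcal R}(1-e^{-x(P)})\ge\alpha-O(\varepsilon)$, and $\frac12\le\mu(\mathcal R)\le\mu(\mathcal E)\le2$.*

*(b) $\int\min(x(P),h)=O(h)$.*

*(c) $\Pr_*\big[\,|x(P)-1|>h/2\ \text{ or }\ P\cap S^*=\emptyset\,\big]\le h/2$.*

*Proof.* Let $\psi(t)=\min(t,|t-1|,1)$. The function $1-e^{-t}-\alpha\min(1,t)$ is strictly concave on $[0,1]$ and vanishes at both ends. For $t\ge1$ it equals $e^{-1}-e^{-t}$. It is therefore at least a positive constant times $\psi(t)$. By (1),
$$\int\psi(x(P))=O(\varepsilon). \tag{2}$$

Outside $\mathcal R$ we have $\min(1,x(P))\le2\psi(x(P))$, so $\int_{\mathcal R}\min(1,x(P))\ge1-O(\varepsilon)$. This gives both lower bounds in (a). By (1), $\mu(\mathcal R)\le(\alpha+6\varepsilon)/(1-e^{-1/2})<1.7$. By (2), the part of $\mathcal E$ where $|x(P)-1|>h/2$ has measure $O(\varepsilon/h)=O(\delta h^2)$. This completes (a).

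The integral in (b) is at most $h\mu(\mathcal E)+\int\psi(x(P))=O(h)$.

For (c), note that $x'=(x+\mathbf 1_{S^*})/2$ is also admissible, so (2) applies to it. On a path in $\mathcal R$ that misses $S^*$ we have $\psi(x'(P))\ge1/4$. Such paths thus have measure $O(\varepsilon)$, and the probability in (c) is $O(\delta h^2)\le h/2$. ∎

We will also use that $x$ is nearly stationary for $H$. Suppose $w\ge-x$, and let $q\ge0$ be a function of the path. Taylor's theorem and Lemma 3(a) give
$$\int_{\mathcal R}\big(1-e^{-x(P)-w(P)-q}\big)\ \ge\ \alpha-O(\varepsilon)+\int_{\mathcal R}e^{-x(P)}(w(P)+q)-\frac12\int_{\mathcal R}(w(P)+q)^2. \tag{3}$$
Define a seminorm and two linear functionals by
$$\|w\|^2=\int_{\mathcal R}w(P)^2,\qquad \Delta(w)=\frac{w(V)}{x(V)},\qquad \Lambda(w)=\int_{\mathcal R}e^{-x(P)}\big(w(P)-\Delta(w)\,x(P)\big).$$

**Lemma 4.** *For every $w\ge-x$, we have $|\Delta(w)|=O(\|w\|+|\Lambda(w)|)$ and $\Lambda(w)\le C_1(\|w\|^2+\varepsilon)$, where $C_1$ is an absolute constant.*

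*Proof.* Let $\lambda=\int_{\mathcal R}x(P)e^{-x(P)}$, which is $\Theta(1)$. By Cauchy–Schwarz, $|\Lambda+\lambda\Delta|=O(\|w\|)$. This is the first claim.

Since $\Delta\ge-1$, it also gives $\Lambda\le O(1+\|w\|)$. For the second claim we may therefore assume that $\|w\|<1$ and $\Lambda>0$. Then $\Lambda$ and $|\Delta|$ are $O(1)$, and $\Delta^2=O(\|w\|^2+\Lambda)$.

For a small constant $t>0$, the vector
$$x+t(w-\Delta x)=t(x+w)+(1-t-t\Delta)x$$
is nonnegative and has the same total as $x$. Applying (1) and (3) with $q=0$ gives $t\Lambda\le O(\varepsilon)+O(t^2)(\|w\|^2+\Lambda)$. Taking $t$ small enough proves the claim. ∎

## 3 A Semidefinite Relaxation for LT-M

### 3.1 Measuring Time by Seed Mass

Let $J$ be the least integer with $R^J\ge T$. Then $J\le\delta R$ and $R^J<RT$. Set
$$N=\frac{2nTR^J}{h\varepsilon},\qquad D=\beta N,\qquad D_i=\frac D{R^i}\quad(0\le i\le J).$$
These are integers of polynomial magnitude, and $D_J\ge T/h$.

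A *grid vector* is an admissible $x$ for which every $Nx_v$ is a positive integer. Given a grid vector, split each node $v$ into *slots* $(v,0),\dots,(v,Nx_v-1)$, and let $\Omega$ be the set of all slots.

Replacing each visit to a node by a pass through its slots in order turns $(X_t)$ into a Markov chain $Y_0,Y_1,\dots$ on $\Omega$. The history at time $s$ consists of the nodes and delays seen so far. The slots of $P$ occupy the times $[0,\ell)$, where $\ell=Nx(P)$ is a stopping time. The event $\mathcal E=\{\ell>hN\}$ is decided at time $hN$, so the Markov property holds under $\Pr_*$ from that time on.

All intervals of times are sets of integers. Let $I=[hN,(1-h)N)$. Partition $I$ into the intervals $I_j=[jhN,(j+1)hN)$ for $1\le j\le1/h-2$. The *label* $j(s)$ of a time $s$ is the index of the interval that contains it.

Unless it is fixed or summed over, $s$ denotes an independent uniform element of $I$. For $0\le d\le D$, replacing $s$ by $s+d$ changes the expectation of any $[0,1]$-valued quantity by at most $d/|I|\le2\beta$. We call this the *shift bound*. Lemma 3(c) also gives
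$$\Pr\nolimits_*[s+D>\ell]\le h/2. \tag{4}$$

For $\xi\in\mathbb R^V$, let $\xi[s,s')$ be the sum of $\xi_v$ over those times in $[s,s')$ at which $Y$ is at the last slot of a node $v$. In particular $x[0,s)\le s/N$. If $Y_s=(v,i)$ and $Y_{s+d}=(v',i')$, then
$$x[s,s+d)=(d+i-i')/N. \tag{5}$$

### 3.2 The Relaxation and Its Feasibility

Write $\iota=2\pi\sqrt{-1}$. For a fixed grid vector $x$, the program $\mathrm{SDP}(x)$ has the following variables:

- a vector $\xi\in[0,1]^V$;
- for each label $j$, a function $c_j:\Omega\to[0,1]$;
- for each label $j$, a Hermitian positive semidefinite matrix $\Gamma_j$, indexed by $\Omega$, with unit diagonal.

Define
$$\Theta_d=\xi[s,s+d)+c_{j(s)}(Y_{s+d})-c_{j(s)}(Y_s),\qquad \kappa(\xi)=\mathbb E_*\,\xi[0,(1+3h)N)-1+2h.$$
The constraints are $\xi(V)\le k$, $M(\xi)\ge1$, and
$$\mathbb E_*\big|\Gamma_{j(s)}(Y_{s+d},Y_s)-1-\iota\Theta_d\big|\ \le\ C_0\,\frac dN\,\kappa(\xi)\qquad(1\le d\le D). \tag{6}$$
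Since $\Theta_d$ and $\kappa$ are affine in the variables, the feasible set is convex.

**Lemma 5.** *Let $C_0$ be a sufficiently large absolute constant. Then for every grid vector $x$, the program $\mathrm{SDP}(x)$ has a solution with $\xi=\mathbf 1_{S^*}$.*

*Proof.* Take $\xi=\mathbf 1_{S^*}$, which satisfies the first two constraints, and put $\kappa=\kappa(\xi)$. Call a visit to the last slot of a node of $S^*$ a *hit*. Then $\xi[s,s')$ counts the hits in $[s,s')$.

Let $a\in[(1+h)N,(1+3h)N)$. Every integer $K\ge0$ satisfies $|K-1|=K-1+2\cdot\mathbf 1[K=0]$. By Lemma 3(c), $\Pr_*[\xi[0,a)=0]\le h/2$. Hence
$$\mathbb E_*\big|\xi[0,a)-1\big|+h\le\kappa. \tag{7}$$

Let $\phi(t)=\sqrt{1+t^2}-1$. This function is convex and $1$-Lipschitz, and it lies within constant factors of $\min(t^2,|t|)$. It satisfies $\phi(t)\le t^2/2$ and $\phi(t+t')\le2\phi(t)+2\phi(t')$.

Let $g(\omega,r)$ be the probability that the chain started at slot $\omega$ has a hit in $[0,r)$. Put
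$$\vartheta_{s,a}=\xi[s,s+d)+g(Y_{s+d},a-s-d)-g(Y_s,a-s).$$
We first show that
$$\sum_{s\in I}\mathbb E_*\,\phi(\vartheta_{s,a})\le2d\kappa. \tag{8}$$

Let $s$ run through one residue class modulo $d$ in $I$, starting at $s_0$. Abbreviate
$$g_s=g(Y_s,a-s),\qquad K_s=\xi[s,s+d),\qquad B_s=\mathbf 1[K_s\ge1],\qquad \hat g_s=B_s+(1-B_s)g_{s+d}.$$
Then $\vartheta_{s,a}=(K_s-B_s)+B_sg_{s+d}+(\hat g_s-g_s)$, and so
$$\phi(\vartheta_{s,a})\le(K_s-B_s)+B_sg_{s+d}+\tfrac12(\hat g_s-g_s)^2. \tag{9}$$

The first two terms on the right have the same total expectation as the number of hits in $[s,s+d)$ that are followed by another hit before time $a$. Their expectations therefore sum to at most $\mathbb E_*(\xi[0,a)-1)_+\le\kappa$.

For the third term, the conditional expectation of $\hat g_s$ at time $s$ is $g_s$. Hence
$$\mathbb E_*(\hat g_s-g_s)^2=\mathbb E_*\big[g_s(1-g_s)-\hat g_s(1-\hat g_s)\big]\le\mathbb E_*\big[g_s(1-g_s)-g_{s+d}(1-g_{s+d})+B_sg_{s+d}\big].$$
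The sum telescopes to at most $\mathbb E_*[g_{s_0}(1-g_{s_0})]+\kappa$.

Now $g_{s_0}(1-g_{s_0})$ is the conditional variance, at time $s_0$, of the indicator that $[s_0,a)$ contains a hit. We can predict this indicator by $\mathbf 1[\xi[0,s_0)=0]$, and the prediction is wrong only if $\xi[0,a)\ne1$. By (7), the expected conditional variance is at most $\kappa$. Thus the expectations of (9) sum to at most $2\kappa$ on each residue class, which proves (8).

Next, define $c_j(\omega)$ as the average of $g(\omega,r)$ over the $hN$ integers $r\in[(1+h-jh)N,(1+2h-jh)N)$. For $s\in I_j$, averaging over these $r$ gives
$$\Theta_d=\operatorname{avg}_r\vartheta_{s,s+r}+\operatorname{avg}_r\big(g(Y_{s+d},r)-g(Y_{s+d},r-d)\big).$$
The function $g$ is nondecreasing in $r$ and takes values in $[0,1]$, so the second average lies in $[0,d/(hN)]$. In the first average, $s+r$ is always one of the $2hN$ permitted values of $a$. By convexity and (8),
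$$\mathbb E_*\phi(\Theta_d)\le2\cdot\frac{2hN\cdot2d\kappa}{|I|\cdot hN}+\Big(\frac d{hN}\Big)^2=O\Big(\frac{d\kappa}N\Big).$$
The last step uses $d/(h^2N)\le h\le\kappa$.

Finally, take the rank-one matrices $\Gamma_j(\omega',\omega)=e^{\iota(c_j(\omega')-c_j(\omega))}$. Because $\xi[s,s+d)$ is an integer, $\Gamma_{j(s)}(Y_{s+d},Y_s)=e^{\iota\Theta_d}$. Since $|e^{\iota t}-1-\iota t|=O(\phi(t))$, constraint (6) follows. ∎

### 3.3 Finding a Self-Consistent Solution

The relaxation is useful when its solution $\xi$ is close to the vector $x$ that defines the slots. We reach such a point by repeated projection.

**Lemma 6.** *In polynomial time and with high probability, we can compute a grid vector $x$ and Hermitian positive semidefinite matrices $\Gamma'_j$ with unit diagonal such that, for $0\le d\le D$,*
$$\mathbb E_*\Big[\mathbf 1[s+d\le\ell]\cdot\big|\Gamma'_{j(s)}(Y_{s+d},Y_s)-e^{\iota d/N}\big|\Big]=O\Big(\frac{hd+T}N\Big).$$

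*Proof.* Start with a vector $\xi^0\in[0,1]^V$ that has $\xi^0(V)\le k$ and $M(\xi^0)\ge1-\varepsilon$, found by maximizing $M$. Given $\xi^t$, let
$$x^t_v=(\lfloor N\xi^t_v\rfloor+2)/N.$$
This is a grid vector, because $2n/N\le\varepsilon$. Let $\xi^{t+1}$ be the Euclidean projection of $\xi^t$ onto the set of vectors $\xi$ that extend to a solution of $\mathrm{SDP}(x^t)$. This set is convex and contains $\mathbf 1_{S^*}$ by Lemma 5. Therefore
$$\|\xi^{t+1}-\mathbf 1_{S^*}\|_2^2\le\|\xi^t-\mathbf 1_{S^*}\|_2^2-\|\xi^{t+1}-\xi^t\|_2^2 .$$
Within $O(nN^2)$ rounds we reach $\|\xi^{t+1}-\xi^t\|_2\le1/N$. Put $x=x^t$ and $\xi=\xi^{t+1}$, so that $0\le x_v-\xi_v\le3/N$ for all $v$.

Appendix A implements these projections by sampling, at the cost of an additive error $h/N$ in (6) and in the constraint on $M$. Since $\xi\le x$, we have $\kappa(\xi)\le5h$. Even with the additive error, the left side of (6) is therefore $O(hd/N)$ for $d\ge1$. The case $d=0$ of the lemma is trivial.

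For a complex number $\gamma$ with $|\gamma|\le1$ and a real $t$, we have $|\gamma-1-\iota t|\ge|1+\iota t|-1=\phi(2\pi t)$. It follows that $|\gamma-e^{\iota t}|=O(|\gamma-1-\iota t|)$. Hence
$$\mathbb E_*\big|\Gamma_{j(s)}(Y_{s+d},Y_s)-e^{\iota\Theta_d}\big|=O(hd/N).$$

Let $c'_j(v,i)=c_j(v,i)-i/N$. If $s+d\le\ell$, then at most $T$ nodes contribute to $\xi[s,s+d)$. By (5), $\Theta_d$ is then within $3T/N$ of
$$d/N+c'_{j(s)}(Y_{s+d})-c'_{j(s)}(Y_s).$$
The matrices $\Gamma'_j(\omega',\omega)=e^{-\iota(c'_j(\omega')-c'_j(\omega))}\,\Gamma_j(\omega',\omega)$ are diagonal unitary conjugates of the $\Gamma_j$, and they satisfy the claim. ∎

From now on, $x$ is the vector given by Lemma 6.

## 4 Computing Evenly Spaced Marks

In this section we construct a random set of slots, of density $1/D$, that the chain meets in almost every window of length $D$. Probabilities now include the random choices of the algorithm, which are independent of the chain and of $s$.

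**Theorem 2.** *In polynomial time we can sample a set $A\subseteq\Omega$ such that $\Pr[\omega\in A]=1/D$ for every slot $\omega$, and*
$$\eta:=\Pr\nolimits_*\big[\text{none of }Y_s,\dots,Y_{s+D-1}\text{ lies in }A\big]=O(\delta).$$

To prove the theorem, we build one clock for each scale $D_i$ and then combine the clocks.

### 4.1 Constructing a Clock

Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer.

**Lemma 7.** *For each $0\le i<J$, we can sample in polynomial time a function $\theta_i:\Omega\to\mathbb R/\mathbb Z$ such that, for $0\le d\le D_i$,*
$$\mathbb E_*\big\langle\theta_i(Y_{s+d})-\theta_i(Y_s)-d/D_i\big\rangle=O(\sqrt h).$$

*Proof.* We first assign a label to each slot, and then read a phase from the matrix with that label.

Let $p_j(\omega)=\Pr_*[j(s)=j\mid Y_s=\omega]$, with an arbitrary distribution where this is undefined. Given $Y_s$, the slot $Y_{s+d}$ is independent of $s$. Together with the shift bound, this gives
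$$\mathbb E_*\big[p_j(Y_s)p_j(Y_{s+d})\big]=\mathbb E_*\big[\mathbf 1[s\in I_j]\,p_j(Y_{s+d})\big]\ge\mathbb E_*\big[\mathbf 1[s\in I_j]\,p_j(Y_s)\big]-O(\beta)=\mathbb E_*\,p_j(Y_s)^2-O(\beta).$$
Also $\mathbb E_*\,p_j(Y_{s+d})^2\le\mathbb E_*\,p_j(Y_s)^2+2\beta$. Hence $\mathbb E_*(p_j(Y_{s+d})-p_j(Y_s))^2=O(\beta)$. There are fewer than $1/h$ labels, so
$$\mathbb E_*\|p(Y_{s+d})-p(Y_s)\|_1=O(\sqrt\beta/h)=O(\sqrt h). \tag{10}$$

Correlated sampling [14, 17] produces random labels $\chi(\omega)$ such that $\chi(\omega)$ has law $p(\omega)$ and $\Pr[\chi(\omega)\ne\chi(\omega')]\le\|p(\omega)-p(\omega')\|_1$ for all $\omega,\omega'$.

Let $\nu=N/D_i$, a positive integer. By the Schur product theorem, the entrywise power $\Gamma'_j(\omega',\omega)^\nu$ is positive semidefinite. Independently of $\chi$, draw for each $j$ a circularly symmetric complex Gaussian vector $Z_j$ with this covariance matrix. Define
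$$\theta_i(\omega)=\frac{1}{2\pi}\arg Z_{\chi(\omega)}(\omega).$$

Consider two jointly circularly symmetric standard complex Gaussians $Z,Z'$ with $\mathbb E[Z'\bar Z]=\gamma$. We can write $Z'=\gamma Z+\sqrt{1-|\gamma|^2}\,Z''$ with $Z''$ standard and independent of $Z$. The angle between $Z$ and $Z'$ is at most $\pi|Z'/Z-1|$, and $\mathbb E|Z|^{-1}$ is finite. The expected angle is therefore $O(\sqrt{|1-\gamma|})$.

By (10), the event $\chi(Y_s)\ne\chi(Y_{s+d})$ contributes $O(\sqrt h)$ to the expected error. Given $(Y_s,Y_{s+d})$, the labels $\chi(Y_s)$ and $j(s)$ have the same law. The complementary event thus contributes
$$O\Big(\mathbb E_*\big|\Gamma'_{j(s)}(Y_{s+d},Y_s)^\nu-e^{\iota d/D_i}\big|^{1/2}\Big).$$
The map $\gamma\mapsto\gamma^\nu$ is $\nu$-Lipschitz on the unit disc. By (4) and Lemma 6, the same expectation without the square root is at most $h+O((hd+T)/D_i)=O(h)$. Jensen's inequality completes the proof. ∎

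### 4.2 Combining the Clocks

*Proof of Theorem 2.* Sample $\theta_0,\dots,\theta_{J-1}$ independently, and add an independent uniform offset in $\mathbb R/\mathbb Z$ to each of them. This does not affect Lemma 7.

Let $A_J$ consist of the slots $(v,r)$ whose index $r$ lies in a uniformly random residue class modulo $D_J$. For $i<J$, let
$$A_i=\{\omega\in A_{i+1}:\theta_i(\omega)\in[0,1/R)\}.$$
Then $\Pr[\omega\in A_i]=1/D_i$ for every $\omega$. We take $A=A_0$. Let $\eta_i$ be the probability that $Y$ avoids $A_i$ during $[s,s+D_i)$.

A window of length $D_J$ inside a single visit to a node always meets $A_J$. There are at most $T$ last slots before time $\ell$. By (4),
$$\eta_J\le h/2+TD_J/|I|=O(h).$$

Now let $i<J$. Call $\theta_i(Y_s)+d/D_i$ the *predicted phase* at lag $d$. Let $d_0\in[0,D_i)$ be the unique lag whose predicted phase lies in $[0,1/D_i)$. Because of the offset, $d_0$ is uniform and independent of $(Y,s,A_{i+1})$. The predicted phase lies in $[0,1/R)$ for all $d\in[d_0,d_0+D_{i+1})$. If $Y$ avoids $A_i$ during $[s,s+D_i)$, then one of three events must occur.

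1. We have $d_0+D_{i+1}>D_i$. This has probability at most $1/R$.
2. The chain avoids $A_{i+1}$ during $[s+d_0,s+d_0+D_{i+1})$. By the shift bound, this has probability at most $\eta_{i+1}+2\beta$.
3. For some $d<D_i$, the slot $Y_{s+d}$ lies in $A_{i+1}$ and its predicted phase lies in $[0,1/R)$, but $\theta_i(Y_{s+d})$ does not.

To bound the third event, fix $d$ and condition on $Y$, on $s$, and on $\theta_i$ before its offset is added. The two conditions on phases then hold with probability at most $\langle\theta_i(Y_{s+d})-\theta_i(Y_s)-d/D_i\rangle$. Independently of them, $Y_{s+d}\in A_{i+1}$ holds with probability $1/D_{i+1}$. By Lemma 7 and a union bound over $d$, the third event has probability $O(R\sqrt h)=O(1/R)$.

Hence $\eta_i\le\eta_{i+1}+O(1/R)$, and $\eta=\eta_0=O(h+J/R)=O(\delta)$. ∎

## 5 The CLOCK-M Algorithm

### 5.1 Moving Seed Mass onto the Marks

Giving mass $\beta$ to every mark would preserve $x$ in expectation, but small errors in spacing could add up along a path. We instead define the change through a potential, so that the errors form a martingale.

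Given $A$, let $\rho=\min\{t\ge0:Y_t\in A\}$, and let $\mathbb E_\omega$ and $\Pr_\omega$ refer to the chain started at $\omega$. Define
$$U(\omega)=\frac1N\,\mathbb E_\omega(D-\rho)_+\in[0,\beta],\qquad z(\omega)=U(\omega)-\mathbb E_\omega U(Y_1),\qquad z_v=\sum_i z(v,i).$$
These values can be computed by $D$ rounds of dynamic programming.

**Lemma 8.** *The random vector $z\in\mathbb R^V$ satisfies the following.*

*(a) $z\ge-x$ always, and $\mathbb E z\le x$.*

*(b) $\mathbb E\|z\|^2=O(\delta\beta)$.*

*(c) With probability at least $0.9$, the paths in $\mathcal R$ with $\sum_{v\in P}(x_v+z_v)^2\ge\beta/2$ have measure at least $1/4$.*

*Proof.* If $\omega\in A$, then $U(\omega)=\beta$ and $z(\omega)\in[0,\beta]$. If $\omega\notin A$, conditioning on the first step gives $z(\omega)=-\Pr_\omega[\rho\le D]/N$. Since $\beta/D=1/N$, every slot satisfies
$$z(\omega)\ge-1/N,\qquad \mathbb Ez(\omega)\le1/N,\qquad \mathbb E|z(\omega)|\le2/N.$$
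Summing over the slots of a node proves (a).

For (b), fix $A$. The process $U(Y_s)+\sum_{t<s}z(Y_t)$ is a martingale. Let $s_1\le s_2$ be bounded stopping times that do not depend on $A$, and put $\Sigma=\sum_{s_1\le s<s_2}z(Y_s)$. Expand
$$\Sigma^2=\sum_{s_1\le s<s_2}z(Y_s)\Big(2\sum_{s\le t<s_2}z(Y_t)-z(Y_s)\Big).$$
Optional stopping, applied to each inner sum, gives
$$\mathbb E\Sigma^2=\mathbb E\sum_{s_1\le s<s_2}z(Y_s)\big(2U(Y_s)-z(Y_s)\big)-2\,\mathbb E\big[\Sigma\,U(Y_{s_2})\big]. \tag{11}$$
We have $z(2U-z)\le\beta^2\mathbf 1_A$ at every slot. Averaging (11) over $A$ therefore gives
$$\mathbb E\Sigma^2\le5\beta\,\mathbb E(s_2-s_1)/N. \tag{12}$$
Both (11) and (12) also hold under $\Pr_*$ when $s_1\ge hN$.

On the interval $I$, Theorem 2 gives a better bound. Define $\zeta=\beta-z$ on $A$ and $\zeta=1/N+z$ outside $A$, so that $\zeta\ge0$. Outside $A$ we have $\zeta(\omega)=\Pr_\omega[\rho>D]/N$, and hence
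$$\mathbb E_*\big[(\zeta\mathbf 1_{A^c})(Y_s)\big]\le\eta/N. \tag{13}$$
For $d\le D$, the chain meets $A$ during $[s,s+d)$ with probability at least $1-\eta-(D-d)/D=d/D-\eta$. Since $(D-\rho)_+=\sum_{d=1}^D\mathbf 1[\rho<d]$, we get $\mathbb E_*U(Y_s)\ge\beta(\frac12-\eta)$.

Checking the two cases $\omega\in A$ and $\omega\notin A$ shows that
$$z(2U-z)\le\Big(\beta^2+\frac{2\beta}N\Big)\mathbf 1_A-\frac{2U}N+2\beta\,\zeta\mathbf 1_{A^c}.$$
At $Y_s$, the right side has expectation at most $(4\beta\eta+2/N)/N$. Let $\Sigma_I=\sum_{s\in I}z(Y_s)$. By (11),
$$\mathbb E_*\Sigma_I^2\le4\beta\eta+2/N+2\beta\sqrt{\mathbb E_*\Sigma_I^2}.$$
Since $1/N\le\delta\beta$ and $\beta\le\delta$, this implies
$$\mathbb E_*\Sigma_I^2=O(\delta\beta). \tag{14}$$

For a path in $\mathcal R$, the quantity $z(P)=\sum_{s<\ell}z(Y_s)$ is a signed sum of three pieces.

- The first is the sum over $[0,\min(\ell,hN))$. By (12) under $\Pr$ and Lemma 3(b), its square has integral $O(\beta h)$ in expectation over $A$.
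- The second is $\Sigma_I$, which is bounded by (14).
- The third is the sum between the times $(1-h)N$ and $\min(\ell,2N)$, in whichever order they occur. On $\mathcal E$ both times are at least $hN$, and by Lemma 3(c) their expected distance is $O(hN)$. By (12), this piece has second moment $O(\beta h)$ under $\Pr_*$.

As $\mathcal R\subseteq\mathcal E$, $\mu(\mathcal E)\le2$ and $h\le\delta$, part (b) follows.

For (c), all sums are over $s\in I$, and all functions are evaluated at $Y_s$. We have
$$z=(\beta-\zeta)\mathbf 1_A+(\zeta-1/N)\mathbf 1_{A^c}.$$
Summing and using (13) and (14) gives $\mathbb E_*\sum\zeta\mathbf 1_A\le1/D+\eta+\mathbb E_*|\Sigma_I|=O(\delta)$. Thus the nonnegative variable
$$\Xi=|\Sigma_I|+\sum\zeta+\frac1N\sum\mathbf 1_A$$
has expectation $O(\delta)$. On $A$ we have $z^2=z(\beta-\zeta)\ge\beta(z-\zeta)$. Therefore
$$\sum z^2\mathbf 1_A\ \ge\ \beta\Big(\Sigma_I+\frac1N\sum\mathbf 1_{A^c}-\sum\zeta\Big)\ \ge\ \beta(1-2h-\Xi).$$

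With probability $1-O(\delta)$ under $\Pr_*$, both $\Xi\le1/4$ and $|x(P)-1|\le h/2$ hold. In that case the path is in $\mathcal R$, and the slots $Y_s$ with $s\in I$ are distinct slots of nodes of $P$. Each $x_v+z_v$ is the sum of the nonnegative numbers $1/N+z(v,i)$. It follows that
$$\sum_{v\in P}(x_v+z_v)^2\ge\sum z^2\mathbf 1_A\ge\beta/2.$$
Markov's inequality over $A$, together with $\mu(\mathcal E)\ge1/2$, proves (c). ∎

### 5.2 Seed Set Selection and Approximation Guarantee

Algorithm 1 assembles the steps. For a wrong guess of $W$, or on an instance that is not tight, a step may be infeasible or undefined, or may exceed its polynomial time bound. We then discard the candidate that it was computing.

> **Algorithm 1: CLOCK-M** $(G,k,\tau)$
>
> For each power $W$ of $1+\varepsilon$ in $[1,n]$:
>
> 1. Maximize $H$ to within $2\varepsilon$ over $\{y\ge0:y(V)\le(1+\varepsilon)k\}$. Round the result as in Lemma 2 to get a candidate.
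> 2. Compute $x$ and the matrices $\Gamma'_j$ (Lemma 6).
> 3. Sample the marks $A$ (Theorem 2) and compute $z$.
> 4. Round $y=(x+z)/(1+\Delta(z))$ as in Lemma 2 to get another candidate.
>
> Estimate the spread of each candidate to within $\varepsilon/4$, and return the best one.

*Proof of Theorem 1.* Consider the correct guess $W$. If the instance is not tight, step 1 finds a set of spread at least $(\alpha+\varepsilon)\mathrm{OPT}$. Suppose now that it is tight. We show that step 4 finds such a set.

By Lemma 8(a), Lemma 4 applies both to $w=z$ and to $w=-\mathbb Ez$. Hence the random variable $C_1(\|z\|^2+\varepsilon)-\Lambda(z)$ is nonnegative. Since $\|\mathbb Ez\|^2\le\mathbb E\|z\|^2$, its expectation is
$$C_1(\mathbb E\|z\|^2+\varepsilon)+\Lambda(-\mathbb Ez)\le2C_1(\mathbb E\|z\|^2+\varepsilon)=O(\delta\beta).$$
Apply Markov's inequality to this variable and to $\|z\|^2$. With probability at least $0.7$, the conclusion of Lemma 8(c) holds together with
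$$\|z\|^2=O(\delta\beta),\qquad|\Lambda(z)|=O(\delta\beta).$$
Fix such an outcome. By Lemma 4, $\Delta=\Delta(z)$ satisfies $\Delta^2=O(\delta\beta)$.

The vector $y$ of step 4 is nonnegative, and $y(V)=x(V)\le(1+\varepsilon)k$. The difference $w=y-x=(z-\Delta x)/(1+\Delta)$ satisfies
$$\|w\|^2=O(\delta\beta),\qquad\int_{\mathcal R}e^{-x(P)}w(P)=\frac{\Lambda(z)}{1+\Delta}\ge-O(\delta\beta).$$
Let $q=\beta/5$ on the paths of Lemma 8(c), and $q=0$ elsewhere. Then $q\le\frac12\sum_{v\in P}y_v^2$ on every path. By (3),
$$F(y)\ \ge\ \alpha+\frac14\cdot e^{-3/2}\cdot\frac\beta5-O(\delta\beta)\ \ge\ \alpha+4\varepsilon,$$
provided that $\delta$ is small enough. Lemma 2 now gives a set of spread at least $(\alpha+\varepsilon)\mathrm{OPT}$.

Since $\mathrm{OPT}\ge1$, the final selection loses at most $(\varepsilon/2)\mathrm{OPT}$. The ratio is therefore at least
$$\alpha+\frac\varepsilon2=1-\frac1e+\frac{\delta^{13}}{2\lceil\log_2T\rceil^{12}}.$$
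We take enough samples that all estimates succeed together with probability at least $0.99$. The overall success probability then exceeds $2/3$.

For the running time, note that $1/\varepsilon$, $N$ and $|\Omega|\le2kN$ are polynomial in $n$. There are $O(\varepsilon^{-1}\log n)$ guesses, and each solves $O(nN^2)$ convex programs of polynomial size. A reverse path can be sampled in time polynomial in the input size and $\tau$, because delays can be truncated at $\tau+1$. ∎

## 6 Conclusion and Discussions

We have shown that the ratio for time-critical influence maximization under LT-M can exceed $1-1/e$ by an inverse polylogarithm of the deadline. The result is asymptotic: the constant $c$ is very small, and the running time is a polynomial of high degree. For small $\tau$ or small $k$, pipage rounding or the greedy algorithm has the better guarantee, and their outputs can be added to the list of candidates.

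The proof uses the diffusion model only through Lemma 1. It needs a known Markov chain and a stopping time that can be sampled, such that the nodes visited before stopping are distinct and number at most $T$. Theorem 1 therefore also holds when the geometric delays are replaced by any independent, efficiently samplable, positive integer delays.

We have not optimized the exponent $12$, and we prove no matching hardness result. The dependence on $T$ arises because the errors in Theorem 2 add up over $J$ scales. Determining the best possible gain over $1-1/e$ as a function of the deadline is a natural next step.

## Appendix

## A Implementation by Sampling

This appendix shows how the expectations used by the algorithm are replaced by sample averages.

**Uniform estimates.** Each of $H$, $M$, $\kappa$ and the left side of (6) is the expectation of a function of polynomially many variables. The range of the variables, the size of the function and its Lipschitz constant are all polynomially bounded. Apply Hoeffding's inequality with a union bound over a net of inverse polynomial mesh. With high probability, polynomially many samples then estimate all these expectations within $h/(4N)$, simultaneously for all values of the variables.

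Sample averages preserve convexity and concavity, so the ellipsoid method [12] maximizes $H$ and $M$ to the required accuracy. For every admissible $x$ in a tight instance, Lemma 3(a) gives $\Pr[\mathcal E]\ge1/(2n)$. We can therefore sample from $\Pr_*$ by rejection.

**The projections in Lemma 6.** In round $t$, draw fresh samples and replace the expectations in $\mathrm{SDP}(x^t)$ by sample averages. Loosen (6) and the constraint on $M$ by $h/(2N)$. The resulting convex program contains the solution of Lemma 5, with slack at least $h/(4N)$ in each loosened constraint, once the estimates are made accurate to $h/(4N)$ for each whole constraint. Every solution of this program satisfies the true constraints up to an additive $h/N\le\varepsilon$. In particular, $x^{t+1}$ is again admissible.

Mix the solution of Lemma 5, with a sufficiently small inverse polynomial weight, with the point $\xi\equiv k/(2n)$, $c_j\equiv1/2$, $\Gamma_j=\mathrm{Id}$. This shows that the feasible set contains a ball of inverse polynomial radius, where the coordinates are $\xi$, the $c_j$ and the off-diagonal entries of the $\Gamma_j$. The ellipsoid method thus finds a feasible point that minimizes $\|\xi-\xi^t\|_2^2$ up to an exponentially small error.

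By strong convexity, its $\xi$-part is exponentially close to the exact projection. Each round before the last therefore decreases $\|\xi^t-\mathbf 1_{S^*}\|_2^2$ by at least $1/(2N^2)$. This quantity starts at no more than $n$, so there are at most $2nN^2+1$ rounds.

**The clocks in Lemma 7.** The pair $(Y_s,j(s))$ takes polynomially many values. Its empirical law gives, with high probability, conditional distributions $\hat p$ such that $\mathbb E_*\|\hat p(Y_s)-p(Y_s)\|_1\le h$. By the shift bound, the corresponding error at $Y_{s+d}$ is $O(h)$. Using $\hat p$ for correlated sampling adds only $O(h)$ to each of the two contributions in the proof of Lemma 7.

Finally, the phases need only be sampled with expected error $O(h)$. They may be rounded to multiples of $1/N$, with the offsets in Theorem 2 drawn uniformly from these multiples. Since $R$ and every $D_i$ divide $N$, the marginals $1/D_i$ and the uniformity of $d_0$ remain exact.
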